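\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, amsthm, bbm, physics}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\est}{\hat{\theta}}
\newcommand{\id}{\mathbbm{1}}

\title{Two Priors Suffice to Show that Only Classical States\\ have Optimal Measurements under Least Squares Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum measurement is optimal for an estimation problem if it can match the risk of any rival strategy at all parameter values at once. Salmon, Strelchuk and Arvidsson-Shukur showed that, under least-squares loss, such a measurement exists only when the parametrised state is classical. We give a self-contained proof of their theorem in about a page. After passing to a basis measurement, we compare two priors on a pair of parameter values. Every non-zero matrix element then forces a strictly concave function to preserve a midpoint, and it follows that the two states commute. The proof needs no limits of priors, and no separate treatment of singular states or of several parameters. It also holds in infinite dimensions.
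\end{abstract}

\section{Introduction}
An experimenter who wants to learn a parameter of a quantum system makes two choices: what to measure, and how to turn the outcome into an estimate. The second choice can be revised after the experiment, but the first cannot. One would therefore like a measurement that is the right one however the data are later used.

If a prior is given, the problem is well understood for one parameter and least-squares loss. Personick \cite{Pers1971} showed that the best observable solves a linear operator equation; see \cite{Demk2020,Tsan2023} for modern accounts. Salmon, Strelchuk and Arvidsson-Shukur \cite{Salm2023} introduced a notion of optimality that needs no prior. They observed that classical parametrised states, those that are diagonal in a fixed basis, have optimal measurements. Their main result \cite[Theorem 3.2]{Salm2023} is that under least-squares loss no other states do. Commutativity is also known to follow from conditions based on hypothesis testing, for example in \cite[Lemma 2.5]{Mats2012} and \cite[Theorem VII.1]{Hiai2026}, and measurements whose outcomes can simulate those of all their rivals are studied in \cite{Lahi2026}. These works start from different hypotheses. The only proof of the least-squares theorem that we know of is the original one, which runs through six lemmas and then a reduction from several parameters to one.

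In this paper, we give a short proof. We keep from \cite{Salm2023} the plan of placing priors on two parameter values and reading Personick's equation entry by entry in a prior-independent basis. We make two changes. First, we dilate the measurement at the outset, so that this basis is available from the start and nothing has to be inverted. Dilation is due to Naimark, and is an old tool in quantum estimation \cite{Hels1974}. Second, we use two fixed priors in place of two limiting ones, and finish with the strict concavity of Bayes' rule. We derive both the dilation and Personick's equation in the few lines that they need.

\section{Technical Background}
We use the framework of \cite{Salm2023}. A parametrised state is a family of density operators $\rho(\theta)$, indexed by $\theta\in\Theta\subseteq\mathbb{R}^N$. We allow any separable Hilbert space, and assume nothing about the ranks of the states or their dependence on $\theta$. The parametrised state is \emph{classical} if a single orthonormal basis diagonalises every $\rho(\theta)$. By the spectral theorem for commuting compact Hermitian operators, this holds if and only if the states commute pairwise.

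A measurement is a finite or countable family $M=\{M_k\}$ of positive operators that sum to $\id$. An estimator $\est_M$ assigns to each outcome a point of a fixed set $\mathcal{A}$ of allowed estimates. We assume only that
\begin{equation}\label{eqn:allowed}
\operatorname{conv}(\Theta)\subseteq\mathcal{A}\subseteq\mathbb{R}^N .
\end{equation}
In \cite[Theorem 3.2]{Salm2023} the set $\Theta$ is convex, so \eqref{eqn:allowed} holds whether estimates are confined to $\Theta$ or may be arbitrary vectors. Under least-squares loss, the risk of an estimator is
\begin{equation}
R(\est_M,\theta)=\sum_k \operatorname{Tr}[\rho(\theta)M_k]\,\|\est_M(k)-\theta\|^2 .
\end{equation}
The measurement $M$ is \emph{optimal} if, for every measurement $F$ and estimator $\est_F$, there is an estimator $\est_M$ with $R(\est_M,\theta)\leq R(\est_F,\theta)$ for all $\theta\in\Theta$. It is \emph{Bayes} for a prior on $\Theta$ if some $\est_M$ minimises the prior average of the risk among all measurement-estimator pairs.

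\section{Optimal Measurements}
We now state the theorem and give its complete proof.

\begin{theorem}[{cf.\ \cite[Theorem 3.2]{Salm2023}}]\label{thm:main}
If a parametrised state $\rho(\theta)$ has an optimal measurement $M$ under least-squares loss, then $\rho(\theta)$ is classical.
\end{theorem}

\begin{proof}
Fix distinct $\theta_0,\theta_1\in\Theta$. We must show that $A=\rho(\theta_0)$ and $B=\rho(\theta_1)$ commute.

\medskip\noindent\emph{Step 1: we may take $M$ to be a basis measurement.}
The map $V=\sum_k\ket{k}\otimes\sqrt{M_k}$ is an isometry. Measuring $V\rho(\theta)V^\dagger$ in a product basis $\{\ket{k}\otimes\ket{e_n}\}$, and ignoring $n$, reproduces the statistics of $M$. Any measurement $\{F_l\}$ of $V\rho(\theta)V^\dagger$ has the same statistics as the measurement $\{V^\dagger F_lV\}$ of $\rho(\theta)$. Hence the product basis is optimal for $V\rho(\theta)V^\dagger$. Since $[VAV^\dagger,VBV^\dagger]=V[A,B]V^\dagger$, we may assume that $M=\{\dyad{i}\}$ for an orthonormal basis $\{\ket{i}\}$. All matrix elements below refer to this basis.

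\medskip\noindent\emph{Step 2: a first-order condition.}
Let $\gamma(y)=\theta_0+y(\theta_1-\theta_0)$. For $t>0$, define the \emph{cost} of an estimator to be
\[
\frac{R(\est,\theta_0)+tR(\est,\theta_1)}{\|\theta_1-\theta_0\|^2}.
\]
Let $Y$ be a bounded Hermitian operator with an orthonormal eigenbasis. Measuring in that basis, and reporting $\gamma(y)$ when the eigenvalue is $y$, costs
\begin{equation}\label{eqn:cost}
C_t(Y)=\operatorname{Tr}[AY^2]+t\operatorname{Tr}[B(\id-Y)^2].
\end{equation}
Replacing $y$ by the nearest point of $[0,1]$ puts the estimate in $\mathcal{A}$ without raising the cost. So, by optimality, some estimator based on $M$ costs at most $C_t(Y)$.

If we measure $M$ and report $a$ on outcome $i$, that outcome contributes to the cost in proportion to $A_{ii}\|a-\theta_0\|^2+tB_{ii}\|a-\theta_1\|^2$. Over all $a\in\mathbb{R}^N$, this is least at the weighted mean $a=\gamma(x_i(t))$, where
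\begin{equation}\label{eqn:posterior}
x_i(t)=\frac{tB_{ii}}{A_{ii}+tB_{ii}}\in[0,1],\qquad\text{with } 0/0:=0 .
\end{equation}
The least cost attainable with $M$ is therefore $C_t(X_t)$, where $X_t=\sum_i x_i(t)\dyad{i}$. Thus $C_t(X_t)\leq C_t(Y)$ for every $Y$ as above.

Take $Y=X_t+z\dyad{j}{i}+\bar z\dyad{i}{j}$ with $z\in\mathbb{C}$. It is diagonal outside a block of size at most two, so it has an orthonormal eigenbasis. Expanding \eqref{eqn:cost},
\[
0\leq C_t(Y)-C_t(X_t)=2\operatorname{Re}\Big(z\Big[\big(x_i(t)+x_j(t)\big)(A_{ij}+tB_{ij})-2tB_{ij}\Big]\Big)+O(|z|^2).
\]
As $z$ is arbitrary, the square bracket vanishes:
\begin{equation}\label{eqn:stationary}
\frac{x_i(t)+x_j(t)}{2}\,(A_{ij}+tB_{ij})=tB_{ij}\qquad\text{for all } i,j.
\end{equation}

\medskip\noindent\emph{Step 3: compare $t=1$ with $t=2$.}
Write $S=A+B$ and $x_i=x_i(1)$. By \eqref{eqn:posterior}, $x_i(2)=f(x_i)$, where
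\[
f(x)=\frac{2x}{1+x}
\]
is strictly concave on $[0,1]$. Fix $i,j$ and let $m=(x_i+x_j)/2$. At $t=1$, equation \eqref{eqn:stationary} says that $B_{ij}=mS_{ij}$. Substituting this into \eqref{eqn:stationary} at $t=2$, and dividing by $1+m$, gives
\begin{equation}\label{eqn:midpoint}
\frac{f(x_i)+f(x_j)}{2}\,S_{ij}=f\Big(\frac{x_i+x_j}{2}\Big)\,S_{ij}.
\end{equation}
By strict concavity, $S_{ij}=0$ or $x_i=x_j$. In either case, $B_{ij}=mS_{ij}=x_iS_{ij}=S_{ij}x_j$. Hence $B=X_1S=SX_1$, so that $SB=SX_1S=BS$. Therefore $[A,B]=[S,B]=0$.
\end{proof}

The cost is a multiple of the average risk under the prior that gives $\theta_1$ odds of $t$ to $1$ against $\theta_0$, and \eqref{eqn:stationary} is Personick's equation for this prior. The proof thus uses much less than optimality.

\begin{corollary}\label{cor:two}
Suppose that one measurement is Bayes, under least-squares loss, for two different priors whose support is exactly $\{\theta_0,\theta_1\}$. Then $\rho(\theta_0)$ and $\rho(\theta_1)$ commute.
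\end{corollary}
\begin{proof}
Let the priors have odds $s$ and $\tau s$, with $\tau>1$. Step 1 preserves the property of being Bayes, and Step 2 then gives \eqref{eqn:stationary} at $t=s$ and $t=\tau s$. Repeat Step 3 with $sB$ in place of $B$, with $\tau$ in place of the value $t=2$, and with the strictly concave function $f(x)=\tau x/[1+(\tau-1)x]$.
\end{proof}

The mechanism has a simple interpretation. The number $x_i=B_{ii}/S_{ii}$ is the posterior probability of $\theta_1$ after outcome $i$, starting from even odds. If the prior odds are doubled, Bayes' rule replaces $x_i$ by $f(x_i)$. A coherence $S_{ij}\neq0$ has a formal ``posterior'' $B_{ij}/S_{ij}$ of its own, which is updated by the same rule. Equation \eqref{eqn:stationary} requires it to lie midway between the posteriors of outcomes $i$ and $j$, for both priors. But Bayes' rule does not preserve midpoints. Coherences can therefore only join outcomes that carry the same evidence.

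As an example, consider the Mach-Zehnder state $(\ket{0}+e^{i\theta}\ket{1})/\sqrt2$, measured in the basis $\{\ket{+},-i\ket{-}\}$. This measurement is shown not to be optimal in \cite{Salm2023} by a zero-risk argument. To see the midpoint condition fail, take $\theta_0=\pi/3$ and $\theta_1=2\pi/3$, so that
\[
A=\frac14\begin{pmatrix}3&\sqrt3\\ \sqrt3&1\end{pmatrix},\qquad
B=\frac14\begin{pmatrix}1&\sqrt3\\ \sqrt3&3\end{pmatrix}.
\]
The two outcomes have posteriors $1/4$ and $3/4$, and the coherence has posterior $1/2$. So \eqref{eqn:stationary} holds at $t=1$ although $A$ and $B$ do not commute, and a single prior would not be enough in Step 3. At $t=2$ the three posteriors become $2/5$, $6/7$ and $2/3$. The midpoint of the first two is $22/35\neq 2/3$, so a small rotation of the basis lowers the cost.

Like \cite{Salm2023}, we have taken measurements to have discrete outcomes. Theorem \ref{thm:main} remains true for arbitrary outcome spaces. This extension is not needed for the original theorem, and we prove it in Appendix \ref{sec:general}.

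\section{Comparison with the Original Proof}
The proof in \cite[Appendix B]{Salm2023} first characterises the Bayes measurements when the average state has full rank, using the equality case of an operator inequality (Lemma B.2). This is what produces a prior-independent basis there. Here the basis comes from Step 1, and only a necessary first-order condition is needed.

The original proof next expands the solution of Personick's equation as the prior tends to each of its two endpoints, and bounds the remainder using the smallest eigenvalues of the states (Lemma B.3). The two limiting equations are analysed entry by entry, and then on each connected component of a graph (Lemma B.4). The entrywise analysis ends in the equality case of $x+1/x\geq2$, and is the closest precedent for Step 3. With two fixed priors, the exact identity \eqref{eqn:midpoint} replaces the expansion, and the relation $B=X_1S=SX_1$ replaces the graph.

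Because the expansion needs full rank, singular states require a further argument in \cite{Salm2023}, involving zero-risk estimators, the kernels of both states and another limit (Lemma B.5). Several parameters are then reduced to one. Neither stage is needed here: Steps 1--3 never invert a state, and a weighted mean minimises a sum of squared distances for every $N$.

\section{Conclusion}
We have shown that the no-go theorem of Salmon, Strelchuk and Arvidsson-Shukur follows from one first-order condition, applied to two priors. The condition involves a midpoint of posterior probabilities, whereas a change of prior acts on these probabilities by a strictly concave map. Only commuting states can satisfy the condition for both priors.

Since the argument uses no spectral lower bound on the states, it may be a useful starting point for a quantitative version. In particular, it would be interesting to bound the commutator of two states in terms of the smallest $\epsilon$ for which a measurement is $\epsilon$-additively optimal in the sense of \cite{Salm2023}.

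\begin{thebibliography}{9}
\bibitem{Pers1971} S.~D. Personick, ``Application of quantum estimation theory to analog communication over quantum channels'', \emph{IEEE Trans. Inf. Theory} \textbf{17}, 240 (1971).

\bibitem{Demk2020} R.~Demkowicz-Dobrza\'nski, W.~G\'orecki and M.~Gu\c{t}\u{a}, ``Multi-parameter estimation beyond quantum Fisher information'', \emph{J. Phys. A} \textbf{53}, 363001 (2020).

\bibitem{Tsan2023} M.~Tsang, ``Operational meanings of a generalized conditional expectation in quantum metrology'', \emph{Quantum} \textbf{7}, 1162 (2023).

\bibitem{Salm2023} W.~Salmon, S.~Strelchuk and D.~R.~M. Arvidsson-Shukur, ``Only Classical Parameterised States have Optimal Measurements under Least Squares Loss'', \emph{Quantum} \textbf{7}, 998 (2023), arXiv:2205.14142.

\bibitem{Mats2012} K.~Matsumoto, ``When is an input state always better than the others?: universally optimal input states for statistical inference of quantum channels'', arXiv:1209.2392 (2012).

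\bibitem{Hiai2026} F.~Hiai, M.~Mosonyi and M.~Tomamichel, ``Hockey stick $f$-divergences'', arXiv:2607.08760 (2026).

\bibitem{Lahi2026} S.~Lahiry, ``Classical Sufficiency in Quantum Statistical Experiments'', arXiv:2609.29348 (2026).

\bibitem{Hels1974} C.~W. Helstrom and R.~S. Kennedy, ``Noncommuting observables in quantum detection and estimation theory'', \emph{IEEE Trans. Inf. Theory} \textbf{20}, 16 (1974).

\bibitem{Hole2011} A.~S. Holevo, \emph{Probabilistic and Statistical Aspects of Quantum Theory}, 2nd ed., Edizioni della Normale, Pisa (2011).
\end{thebibliography}

\appendix

\section{Measurements with General Outcome Spaces}\label{sec:general}
In this section, a measurement is any positive-operator-valued measure $M$ on a measurable space $\Omega$, estimators are measurable, and the sum defining the risk becomes an integral. We use Naimark's theorem \cite{Hole2011}: there are an isometry $V$ into a Hilbert space, and a projection-valued measure $P$ on that space, such that $M(E)=V^\dagger P(E)V$ for every measurable $E\subseteq\Omega$. We keep the notation $A,B,S,\gamma,f,C_t$ from the proof of Theorem \ref{thm:main}, and write $\{X,Y\}=XY+YX$.

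\begin{theorem}
Theorem \ref{thm:main} also holds for measurements with general outcome spaces.
\end{theorem}
\begin{proof}
By Naimark's theorem and the argument of Step 1, we may assume that $M$ is projection-valued. Let $x:\Omega\to[0,1]$ be the density of the measure $\operatorname{Tr}[BM(\cdot)]$ with respect to $\mu=\operatorname{Tr}[SM(\cdot)]$, and put $X=\int x\,dM$. The cost of an estimator $\est_M$ is proportional to
\[
\int\Big[(1-x)\|\est_M-\theta_0\|^2+tx\|\est_M-\theta_1\|^2\Big]d\mu .
\]
The integrand is minimised by $\gamma(x)$ when $t=1$, and by $\gamma(f(x))$ when $t=2$. The least costs attainable with $M$ are thus $C_1(X)$ and $C_2(f(X))$. The spectral measure of any bounded Hermitian operator is now an allowed measurement. So, as in Step 2, $X$ minimises $C_1$ and $f(X)$ minimises $C_2$ among all such operators. Setting the derivatives to zero gives
\begin{equation}\label{eqn:operator}
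\{X,S\}=2B,\qquad \{f(X),S+B\}=4B .
\end{equation}
Multiply the second equation by $\id+X$ on the left and on the right, and use $(\id+X)f(X)=2X$. After halving, we obtain
\[
\{X,S\}+\{X,B\}+2XSX+2XBX=2B+2\{X,B\}+2XBX .
\]
By the first equation of \eqref{eqn:operator}, this reduces to $2XSX=\{X,B\}=\tfrac12\{X,\{X,S\}\}$, which says that $[X,[X,S]]=0$. Since $S$ is trace class and $X$ is bounded,
\[
\operatorname{Tr}\big([X,S]^\dagger[X,S]\big)=\operatorname{Tr}\big(S\,[X,[X,S]]\big)=0 .
\]
Hence $X$ commutes with $S$, and \eqref{eqn:operator} gives $B=XS=SX$. As in Step 3, $[A,B]=0$.
\end{proof}

\end{document}
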